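# A sharp threshold for estimating (weighted) dynamic treatment effects with interacting covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately the effect of a two-period treatment sequence can be estimated when a binary outcome and each of $p$ binary time-varying covariates follow logit models with a bounded number of bounded coefficients. Propensity scores are only bounded away from zero, baseline covariates are binary and not nearly collinear, and all dimensions are at most polynomial in the sample size $n$. Each time-varying covariate interacts with at most $r\ge3$ others, with strength at most $\beta$. The minimax error depends sharply on $\lambda=(r-1)\tanh\beta$. It is of order $n^{-1/2}$ if $\lambda<1$, and of order $n^{-1/2}+\min\{1,p\log n/n\}$ if $\lambda>1$. If $\lambda=1$ and $p\ge n^{4/3}\log^3n$, it is $n^{-1/3}$ up to logarithms. The last two lower bounds assume at least $n^5$ candidate baseline covariates. For weighted effects in a subgroup, the lower bound for $\lambda>1$ holds even when both treatments are randomized.

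## 1 Introduction

Double machine learning (DML) for treatment sequences relies on a nested conditional mean, which averages the outcome regression over the time-varying covariates. Bodory, Huber and Lafférs (2022), henceforth BHL, estimate it by a second regression. They obtain $\sqrt n$-consistency if all plug-in estimators converge faster than $n^{-1/4}$, and point to sparsity as a justification. Their application has 1,200 time-varying dummies, all assigned to the same period. In such data it is natural to assume that each variable depends directly on few others. It is less clear what this implies for the nested mean, or for the treatment effect.

This paper answers the question for sparse logit models. Each time-varying dummy depends on a few baseline covariates and on at most $r$ other dummies, with interaction coefficients bounded by $\beta$. The outcome also follows a sparse logit model. Whatever the fixed value of $\beta$, all coefficients can be estimated at rate $\sqrt{\log n/n}$. Nevertheless, the effect has three different minimax rates under Assumptions 1–3 below:

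| $\lambda=(r-1)\tanh\beta$ | minimax error | conditions for the lower bound |
|---|---|---|
| $\lambda<1$ | $n^{-1/2}$ | none |
| $\lambda=1$ | $n^{-1/3}$, up to logarithms | $q\ge n^5$, $p\ge n^{4/3}\log^3 n$ |
| $\lambda>1$ | $n^{-1/2}+\min\{1,p\log n/n\}$ | $q\ge n^5$ |

Here $q$ is the number of baseline covariates. Below the threshold, asymptotic normality requires no sparsity of the nested mean and only consistency of the estimated propensity scores. Above it, no learner attains the $n^{-1/4}$ rate for the nested mean uniformly once $p\gg\sqrt n/\log n$. Many undetectably weak effects of baseline covariates are then pooled by the interactions and passed on to the outcome. At the threshold, the pooled effect is of order $1/n$ and the covariates respond with its cube root.

As a further contribution, we consider the weighted effects of BHL. We give a randomized experiment in which every variable follows a sparse logit model and population effects are estimable at rate $n^{-1/2}$, while a subgroup effect obeys the lower bound in the last row.

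Nested regressions go back to Robins (1986) and Bang and Robins (2005). Luedtke et al. (2017), Rotnitzky, Robins and Babino (2017) and Bradic, Ji and Zhang (2024) obtain weaker product-rate conditions by using doubly robust pseudo-outcomes. Viviano and Bradic (2021) avoid propensity models when the nested means are sparse and linear. Chihara et al. (2026) estimate covariate transitions, assuming an $o(n^{-1/4})$ rate for the whole transition kernel. These results take the complexity of the nested mean, or of the kernel, as given. The static lower bounds of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) likewise take nuisance errors as given. We derive the attainable rate from models for the individual variables.

Our covariate model is the auto-logistic, or Ising, model of Besag (1974), and $\lambda=1$ is its classical uniqueness threshold on trees. Such thresholds govern the computation of partition functions (Weitz, 2006; Sly and Sun, 2014), but do not obstruct learning the coefficients (Bresler, 2015; Vuffray et al., 2016). Mukherjee, Mukherjee and Yuan (2018) find critical effects in signal detection from one Ising observation. Tchetgen Tchetgen, Fulcher and Shpitser (2021) use related models for interference between units. Our units are independent. To our knowledge, neither the threshold nor the cube-root rate has been established for treatment effects.

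Our estimator adapts the augmented balancing of Athey, Imbens and Wager (2018), Hirshberg and Wager (2021) and Viviano and Bradic (2021). Its analysis combines Weitz's recursion with a refinement of the layer-by-layer argument of Bartlett and Mendelson (2002). Hiding weak confounders among many candidates follows Cai and Guo (2017).

Section 2 defines the model. Section 3 gives the estimator and upper bounds, and Section 4 the lower bounds. Section 5 treats weighted effects in experiments, and Section 6 concludes. All proofs are in the Appendix.

## 2 Definition of the effects and the covariate model

We observe $n$ independent copies of $(X_0,D_1,X_1,D_2,Y,S)$. The covariates are $X_0\in\{-1,1\}^q$ and $X_1=(Z_1,\dots,Z_p)\in\{-1,1\}^p$. The treatments $D_1,D_2$ are discrete, the outcome $Y$ is binary, and $S$ indicates the subgroup of interest. The total population corresponds to $S\equiv1$.

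Fix a sequence $\underline d=(d_1,d_2)$, and let $I_1=I\{D_1=d_1\}$ and $I_2=I_1I\{D_2=d_2\}$. The potential outcome $Y(\underline d)$ equals $Y$ when $I_2=1$. Define
$$\pi_1=E[I_1|X_0],\qquad \pi_2=E[I_2|X_0,X_1,I_1=1],\qquad g=E[S|X_0],$$
$$\mu=E[Y|X_0,X_1,I_2=1],\qquad \nu=E[\mu|X_0,I_1=1].$$

The constants $r\ge3$, $s\ge1$, $\beta>0$, $B>0$, $A\ge5$ and $0<\epsilon\le1/4$ are fixed and known. Positive constants $c,C$ depend only on them and may change between lines. All results are for sufficiently large $n$.

**Assumption 1 (conditional independence):**
$Y(\underline d)\perp D_1|X_0$, $\;Y(\underline d)\perp D_2|D_1,X_0,X_1$, and $Y(\underline d)\perp S|X_0$.

**Assumption 2 (common support and design):**
$\pi_1$, $\pi_2$ and $\Pr(S=1)$ are at least $\epsilon$. The second-moment matrix of $(1,X_0)$ has smallest eigenvalue at least $\epsilon$. The dimensions satisfy $p,q\le n^A$.

As in BHL, these assumptions identify
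$$\Psi=E[Y(\underline d)|S=1]=E[S\nu(X_0)]/\Pr(S=1).$$
A dynamic treatment effect is the difference of two such means.

**Assumption 3 (sparse logit models):**
$$\Pr(X_1=z|X_0=x,I_1=1)\propto\exp\Big\{\sum_{j<l}J_{jl}z_jz_l+\sum_jb_jz_j\Big\},\qquad b_j=\alpha_j'(1,x),\tag{1}$$
$$\mu(x,z)=\tfrac12+\tfrac12\tanh\{\alpha_Y'(1,x,z)\}.$$
The graph of nonzero $J_{jl}$ has maximum degree at most $r$, and $|J_{jl}|\le\beta$. Each of $\alpha_1,\dots,\alpha_p,\alpha_Y$ has at most $s$ nonzero slopes, and all its entries are at most $B$ in absolute value.

The graph, the supports and the coefficients are unknown. Under (1), each $Z_j$ follows a logit model given all other covariates, with at most $r+s$ relevant regressors. We call $b_j$ the *field* at $j$, and put
$$t=\tanh\beta,\qquad\lambda=(r-1)t.$$
The conditional odds ratio between $Z_j$ and $Z_l$ is $e^{4J_{jl}}$. Thus $\lambda=1$ corresponds to a maximal odds ratio of $\{r/(r-2)\}^2$, which is 4 for $r=4$ and about 1.56 for $r=10$.

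## 3 Estimation of the counterfactual with cross-fitting and balancing

Let $\vartheta$ collect all coefficients, and write $\mu_\vartheta,\nu_\vartheta$ for the implied conditional means. We retain the form of the BHL score, but choose its weights to balance two classes $\mathcal F_0,\mathcal F_1$ of plausible plug-in errors. For simplicity, let $n$ be divisible by three.

**Algorithm 1: Estimation of $\Psi$**

1. Split the data into three equal folds. Write $\mathbb E_k$ for the average in fold $k$, and $\|w\|_*=(\mathbb E_3w^2)^{1/2}$.
2. On fold 1, fit the logit models and form $\hat\mu,\hat\nu,\mathcal F_0,\mathcal F_1$ as specified in Appendix A.2. Also form arbitrary estimates $\hat g\in[0,1]$ and $\hat\pi_1,\hat\pi_2\in[\epsilon,1]$.
3. On fold 3, choose weights $0\le w_1\le I_1/\epsilon$ to minimize
$$\sup_{f\in\mathcal F_0}|\mathbb E_3[w_1f]-\mathbb E_2[Sf]|+n^{-1/2}\|w_1-I_1\hat g/\hat\pi_1\|_*.$$
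Then choose $0\le w_2\le I_2/\epsilon^2$ to minimize
$$\sup_{f\in\mathcal F_1}|\mathbb E_3[(w_2-w_1)f]|+n^{-1/2}\|w_2-I_2w_1/\hat\pi_2\|_*.$$
4. Compute $\mathbb E_2[S\hat\nu]+\mathbb E_3[w_1(\hat\mu-\hat\nu)+w_2(Y-\hat\mu)]$. Average over the three cyclic rotations of the folds, divide by the sample mean of $S$, and clip to $[0,1]$. Call the result $\hat\Psi$, with $\hat\Psi=0$ if the denominator vanishes.

Define
$$\rho_n=\begin{cases}\log n/n,&\lambda<1,\\(\log n/n)^{1/3},&\lambda=1,\\\min\{1,p\log n/n\},&\lambda>1.\end{cases}$$

**Theorem 1**
Under Assumptions 1–3:

(a) $E|\hat\Psi-\Psi|\le C(n^{-1/2}+\rho_n)$ and $E\|\hat\nu-\nu\|_2^2\le C\rho_n$.

(b) Suppose that $\sqrt n\rho_n\to0$, as is always the case for $\lambda<1$, and that $\hat g,\hat\pi_1,\hat\pi_2$ are consistent in $L_2$. Then $\hat\Psi-\Psi=n^{-1}\sum_i\psi_i+o_P(n^{-1/2})$, where
$$\psi=\frac1{\Pr(S=1)}\Big\{S(\nu-\Psi)+\frac{gI_1}{\pi_1}(\mu-\nu)+\frac{gI_2}{\pi_1\pi_2}(Y-\mu)\Big\}.$$
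In particular, $\sqrt n(\hat\Psi-\Psi)/(E\psi^2)^{1/2}\to N(0,1)$ in distribution.

The proof is in Appendix A.2. For $S\equiv1$, $\psi$ is the score of BHL. For general $S$, it is their weighted score, centered to account for the estimated subgroup share.

## 4 Lower bounds

Let $R_n=\inf_{\tilde\Psi}\sup_PE_P|\tilde\Psi-\Psi|$. The infimum is over all estimators, and the supremum is over laws satisfying Assumptions 1–3 with $S\equiv1$.

**Theorem 2**

(a) For every $\lambda$, $R_n\ge cn^{-1/2}$.

(b) If $\lambda=1$, $q\ge n^5$ and $p\ge n^{4/3}\log^3n$, then $R_n\ge c(n\log n)^{-1/3}$.

(c) If $\lambda>1$ and $q\ge n^5$, then $R_n\ge c\rho_n$. Moreover, every estimator $\tilde\nu$ satisfies $\sup_PP(\|\tilde\nu-\nu\|_2^2\ge c\rho_n)\ge1/2$. The bound for $\nu$ holds even if both treatments are assigned by fair coins.

The proof is in Appendix A.4. In the examples, the interaction graph is known, each covariate depends on at most one baseline covariate, and the outcome depends on at most one covariate. Outcomes under all other sequences are fair coins, so the bounds also apply to treatment effects.

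For $\lambda>1$ and $q\ge n^5$, the rate $n^{-1/2}$ is therefore attainable if and only if $p=O(\sqrt n/\log n)$. Uniformly consistent estimation is possible if and only if $p=o(n/\log n)$.

## 5 Weighted effects in randomized experiments

The effect bounds in Theorem 2(b) and (c) use a first-period propensity score that depends on many covariates. For weighted effects, the subgroup probability $g$ can take over this role.

**Theorem 3**
Let $\lambda>1$, $q\ge n^5$ and $S=I\{D_1\ne d_1,Z_1=1\}$. Consider laws satisfying Assumptions 1–3 in which $X_0$ is uniform, both treatments are assigned by independent fair coins, and Assumption 3 holds for every treatment sequence. The minimax mean absolute error for $\Psi$ is of order
$$n^{-1/2}+\min\{1,p\log n/n\}.$$

The proof is in Appendix A.5. The subgroup could consist of the controls who are employed after the first period. In the example it is independent of $Y(\underline d)$ given $X_0$, which is the formal requirement of BHL. In the same experiment, a sample mean estimates the unweighted counterfactual at rate $n^{-1/2}$ for every $p$.

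## 6 Conclusion

For two periods and binary covariates, sparse logit models support $\sqrt n$-inference with polynomially many covariates when $\lambda<1$. With enough covariates, they fail to do so when $\lambda\ge1$.

The results are worst-case statements, and our lower bounds use many baseline covariates. At $\lambda=1$, the upper and lower bounds differ by a factor $(\log n)^{2/3}$, and we do not determine the rate for all smaller $p$. We make no claim of computational efficiency for Algorithm 1.

# Appendix A: Proofs

Besides standard concentration and information inequalities, we use the following results. The $\sigma$'s denote independent fair signs.

- **Contraction** (Ledoux and Talagrand, 1991; Maurer, 2016). If $G_i$ is $L_i$-Lipschitz, then $E\sup_f\sum_i\sigma_iG_i(f_i)\le E\sup_f\sum_i\sigma_iL_if_i$. For vector arguments and a common Euclidean Lipschitz constant $L$, the bound is $\sqrt2L\,E\sup_f\sum_{i,k}\sigma_{ik}f_{ik}$.
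- **Positive association** (Friedli and Velenik, 2017, Ch. 3). If all $J_{jl}\ge0$ in (1), then $\operatorname{Cov}(Z_j,Z_l)\ge0$ for all fields.
- **Hypercontractivity** (O'Donnell, 2014, Ch. 9–10). If $(U_i,U_i')$ are independent pairs of fair signs with correlation $\tau\ge0$, then $\Pr(U\in H,U'\in H')\le\{\Pr(U\in H)\Pr(U'\in H')\}^{1/(1+\tau)}$.

## A.1 A recursion for conditional log odds

Put $\phi(J,h)=\operatorname{artanh}(\tanh J\tanh h)$. The first lemma is the construction of Weitz (2006).

**Lemma 1.** In model (1), fix a vertex and condition on the values of any other vertices. Half the conditional log odds at that vertex is the root value of a recursion on a finite tree,
$$h_v=b_{j(v)}+\sum_{e\in E_v}\pm J_e+\sum_{v'\text{ child of }v}\phi(J_{vv'},h_{v'}).\tag{2}$$
Node $v$ is a copy of a vertex $j(v)$. The edges in the two sums are distinct edges at $j(v)$. They number at most $r$ at the root and at most $r-1$ elsewhere. Given the graph and the conditioning, neither the tree nor the signs depend on the coefficients.

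*Proof.* Conditioning on a vertex deletes it and adds $\pm J_e$ to the fields of its neighbors. Let the target vertex $j$ have remaining neighbors $l_1,\dots,l_m$. Its odds are $e^{2b_j}$ times a ratio of two normalizing constants on the graph without $j$. The numerator has extra fields $+J_{jl_i}$, and the denominator has extra fields $-J_{jl_i}$.

Switch these signs one at a time. The $i$th ratio is $Ee^{J_{jl_i}Z_{l_i}}/Ee^{-J_{jl_i}Z_{l_i}}$, computed with signed extra fields at the other neighbors and none at $l_i$. Half its logarithm is $\phi(J_{jl_i},h)$, where $h$ is half the log odds of $l_i$ in that smaller model. Now recurse. ∎

All node values are bounded by $(s+1)B+r\beta$. The second derivatives of $\phi$ are bounded on this range, $|\partial_J\phi|\le1$, and, with $\tau=\tanh J$,
$$|\partial_h\phi|=|\tau|\frac{1-\tanh^2h}{1-\tau^2\tanh^2h}\le|\tau|\{1-(1-t^2)\tanh^2h\}.\tag{3}$$

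**Lemma 2.** Let $\lambda=1$ and $u\le1$.

(a) Changing all fields and interactions on a fixed graph by at most $u$ changes every node value by at most $Cu^{1/3}$. This also holds if both recursions start from common values at some depth.

(b) Replacing the values at depth $k$ by other values in the same bounded range changes the root by at most $Ck^{-1/2}$.

(c) Setting any collection of interactions with $|J_e|\le u$ to zero changes the root by at most $Cu$.

*Proof.* Integrating (3) gives $|\phi(J,h)-\phi(J,h')|\le t(y-cy^3)$ for $y=|h-h'|$. Take $c$ so small that $y-cy^3$ increases on the relevant range.

In (a), if the children of a non-root node change by at most $y$, the node changes by at most $ru+y-cy^3$. The bound $y\le(ru/c)^{1/3}$ thus propagates from the leaves. In (b), each application of $y\mapsto y-cy^3$ raises $y^{-2}$ by at least $2c$.

In (c), the bound $ru/t$ propagates. This is immediate at a non-root node with no affected edge. Any other non-root node has at most $r-2$ unaffected child edges, and $|\phi(J,h)|\le|J|$. It therefore changes by at most $ru+(r-2)t\cdot ru/t=ru/t$.

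In all three cases, the root costs one further constant factor. ∎

## A.2 Proof of Theorem 1

Let $\delta=C\sqrt{\log n/n}$ with $C$ large. For a class $\mathcal F$, let $\mathcal R(\mathcal F)=E\sup_{f\in\mathcal F}|\mathbb E_3[\sigma f]|$, conditionally on fold 1. Steps 1–4 show that, with probability at least $1-C/n$,
$$\inf_{f\in\mathcal F_0}\|\nu-\hat\nu-f\|_\infty+\inf_{f\in\mathcal F_1}\|\mu-\hat\mu-f\|_\infty+\mathcal R(\mathcal F_0)+\mathcal R(\mathcal F_1)+\|\hat\nu-\nu\|_2^2\le C\rho_n.\tag{4}$$

**Step 1: The coefficients.** Fit each $Z_j$ on the other covariates among units with $I_1=1$, and fit $Y$ among units with $I_2=1$. Use maximum likelihood under each equation's sparsity and size restrictions.

Let $v=(v_0,v_1)$ have boundedly many nonzero entries, and put $V=v_0'(1,X_0)+v_1'X_1$. Draw $X_0$ from the population and $X_1$ from (1). Conditional variances of the $Z_l$ are bounded below, so $\|V\|_2\ge c\|v_1\|_\infty$. Also $\|V\|_2\ge\sqrt\epsilon\|v_0\|_2-\|v_1\|_1$. Together with common support, these inequalities give $E[I_2V^2]\ge c\|v\|_2^2$ under the observed law.

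By Hoeffding's inequality, with probability at least $1-1/n$, all Gram matrix entries and all score coordinates at the truth are within $C\sqrt{\log n/n}$ of their means. The logit indices are bounded. Hence the error $v$ in each equation satisfies $c\|v\|_2^2\le C\sqrt{\log n/n}\,\|v\|_1$, and every coordinate error is at most $\delta/2$.

Take $J_{jl}$ from equation $\min(j,l)$, and soft-threshold all estimates at $\delta/2$. Each coordinate of the resulting $\hat\vartheta$ lies between zero and its true value, and within $\delta$ of the latter. In particular, $\hat\vartheta$ obeys Assumption 3. Off this event, set $\hat\vartheta=0$ if it does not.

Put $\hat\mu=\mu_{\hat\vartheta}$, so that $\|\hat\mu-\mu\|_\infty\le C\delta$. For $f\in\{\mu,\nu\}$ define
$$\mathcal L(f)=\Big\{\sum_ec_e\,\partial_ef_{\hat\vartheta}:\ \sum_e|c_e|\,\|\partial_ef_{\hat\vartheta}\|_\infty\le C\delta\Big\},$$
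where $e$ ranges over all coordinates of $\vartheta$. There are polynomially many coordinates, so the maximal inequality for finite classes gives $\mathcal R(\mathcal L(f))\le C\delta^2$. Take $\mathcal F_1=\mathcal L(\mu)$. By Taylor's theorem, it approximates $\mu-\hat\mu$ within $C\delta^2$.

The outcome involves at most $s$ of the $Z_j$. Factor their joint probability into successive conditional probabilities. This writes $\nu_\vartheta(x)$ as a function of $\alpha_Y$ and at most $2^s$ root values from Lemma 1, with bounded first and second derivatives.

**Step 2: The case $\lambda<1$.** Take $\hat\nu=\nu_{\hat\vartheta}$ and $\mathcal F_0=\mathcal L(\nu)$. Use the trees of the true graph along the segment $\hat\vartheta+u(\vartheta-\hat\vartheta)$, $u\in[0,1]$. Set
$$T_v=\sum_e|\vartheta_e-\hat\vartheta_e|\sup_{x,u}|\partial_eh_v|,\qquad T_v'=\sup_{x,u}\Big|\frac{d^2h_v}{du^2}\Big|,$$
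with $e$ ranging over the true support. Differentiating (2) gives, with sums over children,
$$T_v\le C\delta+t\sum_{v'}T_{v'},\qquad T_v'\le\sum_{v'}\{C(\delta+T_{v'})^2+tT_{v'}'\}.$$
Since $(r-1)t<1$, induction yields $T_v\le C\delta$ and $T_v'\le C\delta^2$. The linear Taylor term of $\nu-\hat\nu$ thus belongs to $\mathcal F_0$, and the remainder is at most $C\delta^2$. This proves (4).

**Step 3: The case $\lambda=1$.** Take $\hat\nu=\nu_{\hat\vartheta}$. Lemma 2(a) gives $\|\hat\nu-\nu\|_\infty^2\le C\delta^{2/3}\le C\rho_n$.

Let $\Theta$ consist of the coefficient vectors that obey Assumption 3, are coordinatewise within $\delta$ of $\hat\vartheta$, and satisfy $\alpha_Y=\hat\alpha_Y$ and $\operatorname{sign}J=\operatorname{sign}\hat J$. They all share one graph. Put $k=\lceil\delta^{-4/3}\rceil$. Define $\nu^k_{\vartheta'}$ by starting the recursions at depth $k$ from the values $\hat h_v$ under $\hat\vartheta$. Take
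$$\mathcal F_0=\{\nu^k_{\vartheta'}-\hat\nu:\vartheta'\in\Theta\}.$$
In the true $\vartheta$, replace $\alpha_Y$ by $\hat\alpha_Y$ and delete the edges with $\hat J_e=0$. The result lies in $\Theta$. By Lemma 2(b) and (c), the approximation error in (4) is at most $C(\delta+k^{-1/2})\le C\delta^{2/3}$.

It remains to bound $\mathcal R(\mathcal F_0)$. Fix the design points $x_i$. Let $\kappa_v$ be the least constant such that
$$E\sup_\Theta\sum_i\sigma_ia_i\{h_v(x_i)-\hat h_v(x_i)\}\le\kappa_v\|a\|_2\quad\text{for all vectors }a.$$
At depth $k$, $\kappa_v=0$. The first two terms of (2) change by a linear function of $(1,x)$ whose coefficients have $\ell_1$-norm at most $C\delta$. They contribute at most $C\delta\sqrt{\log n}$ to $\kappa_v$.

Consider one child, with value $h$ and constant $\kappa$. By Lemma 2(a), $|h-\hat h|\le\Lambda=C\delta^{1/3}$. Let $\varsigma_i$ be the minimum of $\tanh^2$ on the interval $\hat h(x_i)\pm\Lambda$. On that interval, $\varsigma_i\le\tanh^2h\le2\varsigma_i+8\Lambda^2$.

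Write $\phi(J,h)=\tau\varphi_\tau(h)$, where $\varphi_\tau(h)=\operatorname{artanh}(\tau\tanh h)/\tau$ and $\varphi_0=\tanh$. Then $\phi(J,h)-\phi(\hat J,\hat h)$ equals
$$\{\phi(J,\hat h)-\phi(\hat J,\hat h)\}+\tau\{\varphi_{\hat\tau}(h)-\varphi_{\hat\tau}(\hat h)\}+\tau\int_{\hat\tau}^\tau\{\partial_u\varphi_u(h)-\partial_u\varphi_u(\hat h)\}\,du.$$
We bound the three expected suprema separately. Products of vectors are coordinatewise.

- The first is at most $2\delta\|a\|_2$, by integrating $E|\sum_i\sigma_ia_i\partial_J\phi|\le\|a\|_2$ over $J$.
- In the second, $\tau$ has a fixed sign and the class contains zero. Contraction and (3) give the bound $t\kappa\|a(1-c\varsigma)\|_2$, with $c=1-t^2$.
- In the third, $|\partial_h\partial_u\varphi_u|\le C\tanh^2h$. Contraction for each fixed $u$ gives the bound $Ct\delta\kappa\|a(\varsigma+\Lambda^2)\|_2$.

Put $y=\|a\varsigma\|_2/\|a\|_2$. Since $(1-c\varsigma_i)^2\le1-c\varsigma_i^2$, the last two bounds sum to at most
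$$t\kappa\|a\|_2\,(1-cy^2/2+C\delta y+C\delta\Lambda^2)\le t\kappa\|a\|_2\,(1+C\delta^{5/3}).$$
Summing over at most $r-1=1/t$ children gives, at every non-root node,
$$\kappa_v\le(1+C\delta^{5/3})\max_{v'}\kappa_{v'}+C\delta\sqrt{\log n}.$$
Because $k\delta^{5/3}\to0$, every root has $\kappa_v\le Ck\delta\sqrt{\log n}$. Vector contraction over the boundedly many roots, together with $0\in\mathcal F_0$, gives $\mathcal R(\mathcal F_0)\le Ck\delta^2\le C\delta^{2/3}$. This proves (4).

**Step 4: The case $\lambda>1$.** If $p\log n>n$, take $\hat\nu=1/2$ and $\mathcal F_0=\{0\}$. Otherwise, note that $|\partial_e\nu_\vartheta|\le1$ and that $\vartheta$ has at most $Cp$ nonzero entries. The possible nested means thus have a $1/n$-net $\mathcal N$ in supremum norm with $\log|\mathcal N|\le H=Cp\log n$.

Let $\hat\nu$ minimize $\mathbb E_1[I_1(\hat\mu-f)^2]$ over $\mathcal N$. Let $f^*$ be a net point closest to $\nu$, and put $\|f\|_{(1)}^2=\mathbb E_1[I_1f^2]$. Uniformly, $\hat\mu-f^*=\mu-\nu+O(\delta)$. The basic inequality for least squares, conditional Hoeffding and a union bound give
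$$\|\hat\nu-f^*\|_{(1)}^2\le2\mathbb E_1[I_1(\hat\mu-f^*)(\hat\nu-f^*)]\le C\sqrt{H/n}\,\|\hat\nu-f^*\|_{(1)}.$$
Bernstein's inequality and common support give $\|f-f'\|_2^2\le C(\|f-f'\|_{(1)}^2+H/n)$ for all $f,f'\in\mathcal N$. Both statements hold with probability at least $1-C/n$.

Take $\mathcal F_0=\{f-\hat\nu:f\in\mathcal N,\ \|f-\hat\nu\|_{(1)}^2\le CH/n\}$. It contains $f^*-\hat\nu$, and its members have second moments at most $CH/n$. Bernstein's maximal inequality gives $\mathcal R(\mathcal F_0)\le CH/n$, which proves (4).

**Step 5: Balancing.** The quantity in step 4 of Algorithm 1 equals
$$\mathbb E_2[S\nu]+\mathbb E_3[w_1(\mu-\nu)]+\mathbb E_3[w_2(Y-\mu)]+\mathrm{Rem},\tag{5}$$
$$\mathrm{Rem}=\mathbb E_3[w_1(\nu-\hat\nu)]-\mathbb E_2[S(\nu-\hat\nu)]+\mathbb E_3[(w_2-w_1)(\mu-\hat\mu)].$$
Within fold 3, $w_1$ uses only $(X_0,D_1)$, and $w_2$ uses only $(X_0,D_1,X_1,D_2)$. The second and third terms of (5) are therefore averages of bounded variables that are conditionally independent and centered.

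The weights $w_1^*=I_1g/\pi_1$ and $w_2^*=I_2w_1/\pi_2$ are feasible. Their imbalances have mean zero for each $f$. For $w_2^*$, this holds conditionally on the other folds and on $(X_0,D_1,X_1)$ in fold 3. Symmetrization, contraction and (4) bound their expected maximal imbalances by $C\rho_n$. Optimality of $w_1,w_2$ then gives $E|\mathrm{Rem}|\le C(\rho_n+n^{-1/2})$. Part (a) follows because $\Pr(S=1)\ge\epsilon$ and $\hat\Psi$ is clipped.

Under the conditions of (b), both objectives are $o_P(n^{-1/2})$ at $w_1^*,w_2^*$, and hence at their minimizers. Thus $\mathrm{Rem}=o_P(n^{-1/2})$, and
$$\|w_1-I_1g/\pi_1\|_*+\|w_2-I_2g/(\pi_1\pi_2)\|_*=o_P(1).$$
By the conditional centering, substituting these limits in (5) costs $o_P(n^{-1/2})$. Averaging over the rotations and linearizing the ratio gives the expansion. Finally, $\psi$ is bounded and its last term has variance bounded below, so Lyapunov's theorem applies. ∎

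## A.3 Graphs that amplify weak effects

Let $F(b)$ be the logarithm of the normalizing constant of (1) with field vector $b$. Its first derivatives are means and its second derivatives are covariances. The next lemma describes behavior known for random regular graphs; see Dembo and Montanari (2010), Galanis et al. (2015) and Chen et al. (2025). We prove the version we need.

**Lemma 3.**

(a) Let $\lambda>1$. For every $N$, some graph on $N$ vertices of degree at most $r$, with interactions $\beta$ and zero fields, has $E(\sum_jZ_j)^2\ge cN^2$.

(b) Let $b_0>0$ be small, let $N$ be a multiple of $r+1$, and let $(r-1)\tau=1-b_0^{2/3}$. Some $r$-regular graph on $N$ vertices, with interactions $\operatorname{artanh}\tau$, has $F(b_0\mathbf 1)-F(0)\ge cNb_0^{4/3}-C\log N$.

*Proof.* Form $r+1$ groups of $N'=N/(r+1)$ vertices. Join each pair of groups by an independent uniform perfect matching. This gives a simple $r$-regular graph. Let $\mathcal Z(b_0)$ be the uniform average over $z$ of $e^{b_0\sum z_j}\prod_{\text{edges}}(1+\tau z_jz_l)$, which is proportional to $e^{F(b_0\mathbf 1)}$.

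Let $P(u)$ be the probability that $N'$ fair signs have mean $u$. Let $P_\tau(u,u')$ be the joint probability of two such means for $\tau$-correlated signs. Averaging over one matching produces the factor $P_\tau(u,u')/\{P(u)P(u')\}$. Hence
$$E\mathcal Z(b_0)=\sum_{u_0,\dots,u_r}\ \prod_iP(u_i)^{1-r}e^{N'b_0u_i}\prod_{i<i'}P_\tau(u_i,u_{i'}).\tag{6}$$

For small $u>0$, consider the pair distribution $\{1+u(z+z')+\tau zz'\}/4$. Its Kullback–Leibler divergence from the case $u=0$ is $u^2/(1+\tau)+O(u^4)$. That of each marginal is $u^2/2+O(u^4)$. Round it to a symmetric empirical distribution of $N'$ pairs and keep only the corresponding term of (6). Stirling's formula gives
$$\log E\mathcal Z(b_0)\ge N\Big\{b_0u+\frac{(r-1)\tau-1}{2(1+\tau)}u^2-Cu^4\Big\}-C\log N.\tag{7}$$

For (a), take $\tau=t$ and $b_0=0$. By (7), $E\mathcal Z(0)\ge e^{cN}$ for large $N$. The terms of (6) with all $|u_i|\le u_*$ sum to at most $e^{CNu_*^2+C\log N}$. For a small constant $u_*$, this is less than half the total. In some graph, therefore, a group mean exceeds $u_*$ in absolute value with probability at least $1/2$. Positive association gives the claim. Isolated vertices take care of divisibility, and the empty graph covers bounded $N$.

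For (b), hypercontractivity bounds each term of $E\mathcal Z(0)$ by $\prod_iP(u_i)^{1-r+r/(1+\tau)}\le1$. Thus $E\mathcal Z(0)\le(N'+1)^{r+1}$. In (7), take $u$ to be a small constant times $b_0^{1/3}$. The claim follows because some graph has $\mathcal Z(b_0)/\mathcal Z(0)\ge E\mathcal Z(b_0)/E\mathcal Z(0)$. ∎

## A.4 Proof of Theorem 2

Part (a) follows from the two-point method, by changing the outcome intercept by $cn^{-1/2}$ in a model with no other nonzero coefficients.

**Step 1: The priors.** Form $K$ disjoint blocks of $M=\lfloor q/K\rfloor$ baseline coordinates. Draw an index $\iota_k$ uniformly from each block, independently, and write $x_\iota=(x_{\iota_1},\dots,x_{\iota_K})$. Place a graph on $N\le p$ time-varying covariates, and let the rest be fair coins.

Each vertex has a label $\ell_j\in\{0,\dots,K\}$. Under $D_1=d_1$, its field is $ax_{\iota_{\ell_j}}$, or zero if $\ell_j=0$. Let $\mu=\frac12+\frac12\tanh(B)Z_{j^*}$ for a vertex $j^*$. Then
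$$\nu(x)=\tfrac12+\tfrac12\tanh(B)\,m(x_\iota),$$
where $m$, the conditional mean of $Z_{j^*}$, is odd. We use two designs, each with a small constant $c_0$ and a tilt function $\xi$.

- *Design I* ($\lambda>1$). Take $K=N=\min\{p,n\}$, the graph of Lemma 3(a), and $\ell_j=j$. Choose $j^*$ with $\sum_jE[Z_{j^*}Z_j]\ge cK$ at zero field. Put $a^2=\gamma^2=c_0\min\{\log n/n,1/K\}$ and $\xi=m$.
- *Design II* ($\lambda=1$). Take $K=\lceil n\log n\rceil$, $\gamma=K^{-1/2}$, $a=c_0\gamma$ and $b_0=c_0/(4K)$. Use Lemma 3(b), with $N$ a large constant times $b_0^{-4/3}\log n$. Then $N\le n^{4/3}\log^3n$ and
$$F(b_0\mathbf 1)-F(0)\ge cNb_0^{4/3},\tag{8}$$
with $c$ independent of $c_0$. Draw $j^*$ uniformly. Draw the labels independently, with probability $1/2$ on $0$ and $1/(2K)$ on each other value. Put $\xi(x_\iota)=\tanh(\gamma\sum_kx_{\iota_k})$.

Let $\Pr(D_1=d_1)=1/2$. Given $D_1=d_1$, $X_0$ is uniform. Otherwise it has density $1+\omega\xi(x_\iota)/2$ relative to the uniform law, where $\omega=\pm1$, and $X_1$ consists of fair coins. The second treatment and all outcomes off the sequence are fair coins. Generating the variables in time order with independent errors satisfies Assumptions 1–3. With $E_x$ denoting the uniform average,
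$$\Psi=\tfrac12+\omega W,\qquad W=\tfrac18\tanh(B)\,E_x[m\xi].\tag{9}$$

**Step 2: Separation in Design I.** Differentiating in the $j$th field gives
$$E_x[m\,x_{\iota_j}]=\tfrac12\int_{-a}^aE_x\operatorname{Cov}_b(Z_{j^*},Z_j)\,du,$$
where $b_j=u$ and $b_l=ax_{\iota_l}$ for $l\ne j$. The divergence of the zero-field law from the law with fields $b$ is $\log E_0e^{b'Z}$. By Jensen's inequality, its average over $x$ is at most $a+Ka^2/2$. Pinsker's inequality then shows that each averaged covariance is within $Cc_0^{1/4}$ of its zero-field value.

For small $c_0$, it follows that $\sum_jE_x[m\,x_{\iota_j}]\ge cKa$. The Cauchy–Schwarz inequality yields
$$E_xm^2\ge cKa^2\ge c\rho_n.\tag{10}$$
Thus $W\ge c\rho_n$, and $W$ does not depend on $\iota$.

**Step 3: Separation in Design II.** Let $\bar x=K^{-1}\sum_kx_{\iota_k}$. Given $x_\iota$, the random labels make the fields independent and identically distributed, with mean $\bar b=a\bar x/2$ and variance $v\le a^2$. Let $\bar m(\bar x)$ be the average of $m$ over the labels and $j^*$. This function is odd, and it is nondecreasing by positive association.

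Write the field vector as $\bar b\mathbf 1+\eta$, with $\eta$ centered. Whenever all fields are at most $3a$ in absolute value, Lemma 2(a) gives $|E_bZ_j|\le Ca^{1/3}$. Hence $1-Ca^{2/3}\le\partial_j^2F\le1$ there. Insert the $\eta_j$ one at a time and apply Taylor's theorem. The linear terms have mean zero, so
$$EF(\bar b\mathbf 1+\eta)\ge F(\bar b\mathbf 1)+\tfrac12Nv(1-Ca^{2/3}),\qquad EF(\eta)\le F(0)+\tfrac12Nv.$$
By convexity of $F$,
$$N\bar b\,\bar m\ge EF(\bar b\mathbf 1+\eta)-EF(\eta)\ge F(\bar b\mathbf 1)-F(0)-CNa^{8/3}.$$

If $\sqrt K\bar x\ge1/2$, then $\bar b\ge b_0$. Convexity, (8) and $a^2=4c_0b_0$ then give $\bar m\ge(c-Cc_0^{4/3})b_0^{1/3}$. This event has probability at least $1/4$, and $\bar m\xi\ge0$ everywhere. For small $c_0$, we conclude that
$$EW\ge c(n\log n)^{-1/3}.\tag{11}$$

**Step 4: The hidden indices cannot be guessed.** Give the statistician $j^*$ and $n$ observations of $(X_0,X_1)$ from each first-period arm. The original data can be simulated from these.

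We allow a general second arm, for use in Theorem 3. Suppose its density is $L(\omega x_\iota,z)$ relative to the product of the uniform law and a fixed law for $z$. Suppose that $E_xL=1$ for every $z$, and that flipping one coordinate of $x_\iota$ changes $\log L$ by at most $C\gamma$. Both designs satisfy these conditions with $L=1+\xi/2$.

Let $\zeta$ be the largest probability with which any single $\iota_k$ can be guessed, given $\omega$. To bound it, reveal all other indices, and all labels outside $\{0,k\}$ together with their vertices. Put $R=\{j:\ell_j=k\}$. Let $Q$ be the data law with the fields on $R$ removed and with $L$ averaged over its $k$th sign. This law depends on neither $\iota_k$ nor $R$.

Suppose that for every value of $\iota_k$ the likelihood ratio, averaged over $R$, has second moment at most $V$ under $Q$. By the Cauchy–Schwarz inequality, a guess $\hat\iota$ succeeds with probability at most
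$$M^{-1}\sum_i\{VQ(\hat\iota=i)\}^{1/2}\le(V/M)^{1/2}.\tag{12}$$

The second arm contributes a factor of at most $(1+C\gamma^2)^n$ to $V$. For the first arm, put $\Gamma_{jl}=\sup_b|\operatorname{Cov}_b(Z_j,Z_l)|\le1$. Let $u,u'$ be the fields added on two sets $R,R'$ to the remaining fields $b$. Given $x$, the expected product of the two single-observation likelihood ratios is
$$e^{F(b+u+u')-F(b+u)-F(b+u')+F(b)}\le\exp\Big(a^2\sum_{j\in R,\,l\in R'}\Gamma_{jl}\Big).\tag{13}$$

In Design I, $R=\{k\}$. Thus $V\le e^{Cna^2}\le n$ for small $c_0$. Since $M\ge n^4$, we obtain $\zeta\le n^{-3/2}$.

In Design II, each unrevealed vertex belongs to $R$ independently with probability $1/(K+1)$. Differentiating (2) and summing over the nodes of the tree gives
$$\sum_l\Gamma_{jl}\le1+\sum_{i\ge1}r(r-1)^{i-1}\tau^i\le Cb_0^{-2/3}.$$
Put $U_l=\sum_{j\in R}\Gamma_{jl}$, so that $EU_l\le1$. Call $R$ good if $|R|\le2N/K$ and $\max_lU_l\le10\log n$. By Chernoff bounds, $R$ is good with probability at least $1-n^{-3}$.

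For good $R$, $na^2U_l$ is bounded. For an independent copy $R'$, therefore,
$$\log E_{R'}\exp\Big(na^2\sum_{l\in R'}U_l\Big)\le\frac1K\sum_l(e^{na^2U_l}-1)\le\frac{Cna^2Nb_0^{-2/3}}{K^2}\le C.$$
The last step uses $Nb_0^{-2/3}\le CK^2\log n$ and $na^2\le1/\log n$. Apply (12) and (13) to the part of the mixture with good $R$. This gives $\zeta\le n^{-3}+CM^{-1/2}\le Cn^{-2}\sqrt{\log n}$.

**Step 5: The sign $\omega$ cannot be detected.** Let $\bar P_\omega$ be the data law averaged over the prior. Let $\bar P_0$ be the corresponding law with $L\equiv1$.

If $\iota$ and $\iota'$ agree in exactly $o$ blocks, then
$$\int L(\omega x_\iota,z)L(\omega x_{\iota'},z)\le(1+C\gamma^2)^o\le1+C\gamma^2o.\tag{14}$$
Indeed, the integral is the second moment of the conditional mean of $L$ given $z$ and the shared signs. Revealing one such sign multiplies that conditional mean by a factor $1+O(\gamma)$ with conditional expectation one. The last inequality uses $K\gamma^2\le1$.

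Reveal $j^*$ and the first arm, and then the second arm one observation at a time. Each term in the chain rule for $\mathrm{KL}(\bar P_\omega\|\bar P_0)$ is at most the expected $\chi^2$-divergence of the predictive law. This equals the left side of (14) minus one, averaged over two independent posterior draws $\iota,\iota'$.

Such a pair is distributed as the truth and a randomized guess. Hence $Eo\le K\zeta$, and $\mathrm{KL}(\bar P_\omega\|\bar P_0)\le Cn\zeta$. Pinsker's inequality and the triangle inequality give
$$\mathrm{TV}:=\mathrm{TV}(\bar P_{1},\bar P_{-1})\le C\sqrt{n\zeta}.\tag{15}$$

**Step 6: The risk bounds.** In Design I, $W$ is constant and $\mathrm{TV}\to0$. The two-point bound, (9) and (10) give $R_n\ge W(1-\mathrm{TV})\ge c\rho_n$.

In Design II, we may assume $\tilde\Psi\in[0,1]$. Its means under the two mixtures differ by at most $\mathrm{TV}$, while those of $\Psi$ differ by $2EW$. Thus $R_n\ge EW-\mathrm{TV}/2$. Since $\mathrm{TV}\le Cn^{-1/2}(\log n)^{1/4}$, part (b) follows from (11).

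For the claim about $\nu$, use Design I with $L\equiv1$, so that treatments are randomized. The truth and a posterior draw share no index with probability at least $1-K\zeta$. In that case their nested means have squared distance $\frac12\tanh^2(B)E_xm^2$, because $m$ is centered.

Suppose an estimator is within less than half this distance of the truth with probability $u$. By conditional independence and Jensen's inequality, it is that close to both draws with probability at least $u^2$. Hence $u^2\le K\zeta\to0$, and (10) completes part (c). ∎

## A.5 Proof of Theorem 3

The upper bound is Theorem 1(a). The $n^{-1/2}$ lower bound follows as in Theorem 2(a).

For the other term, use Design I with the covariates numbered so that $j^*=1$. Now let $X_0$ be uniform and both treatments fair coins. Under $D_1\ne d_1$, draw $X_1$ from the same graph with fields $\omega ax_{\iota_j}$. Generate the potential covariates of the two arms independently given $X_0$. Then $S\perp Y(\underline d)|X_0$, $\Pr(S=1)=1/4$ and $g=(1+\omega m)/4$. Consequently,
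$$\Psi=\tfrac12+\tfrac12\omega\tanh(B)\,E_xm^2.$$

The marginal law of $X_1$ in the second arm depends on neither $\iota$ nor $\omega$. Let $L$ be the ratio of its conditional law given $X_0$ to this marginal law. Then $E_xL=1$, and flipping one hidden sign changes $\log L$ by at most $4a=4\gamma$.

Steps 4 and 5 of Appendix A.4 therefore apply and give $\mathrm{TV}\to0$. The two-point bound and (10) yield a risk of at least $c\rho_n$. ∎
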